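# Learning Unnoticed: One Recommendation Policy for Every Model of Churn

Claude

*Autonomous unpublished manuscript*

A recommendation platform has to try new content on its users, and disappointed users may leave. Known guarantees for this problem each assume a particular model of churn. We show that no such model is needed, as long as content affects users only through their clicks. For $K$ new items with unknown click through rates, we give a randomized policy that ignores user types. Its entire infinite click sequence is within relative entropy $O(K)$ of the click sequence of an oracle that knows the best item. No deterministic policy attains a finite bound. The guarantee carries over to every churn rule, referral process and engagement metric at once. One parameter of the policy keeps the total harm to users, relative to never experimenting, below any $\varepsilon>0$. Under this constraint the optimal loss to the oracle is $\Theta(K+K^2/\varepsilon)$, and knowing the churn model and the user types does not improve this worst-case rate. When no user may see an item twice, the optimal unconstrained loss is $\Theta(K^2)$.

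*Key words:* recommendation system; churning; multi-armed bandits; relative entropy; safe exploration

## 1. Introduction

A media platform learns the click through rate (CTR) of a new piece of content, or *card*, by showing it to users. A poor card can lose a click, and the missed click can lose the user, together with her future visits and the friends she would have brought. The cost of an experiment therefore depends on long-run user behavior, which is much harder to measure than a CTR.

The manuscript *Churning while Learning* (Anonymous n.d., henceforth CWL) studies this cost with one new card, two stages and a fixed experimentation budget. A user of type $k$ leaves with probability $q_k$ after a click and $q_k+\delta_k$ after a miss, and nobody sees a card twice. CWL identifies the best users to experiment on and bounds the loss from *blind randomization*, which ignores types. It leaves the multi-stage problem open. Its data also suggest that a longer horizon needs a richer model, since the measured churn rate keeps changing with a user's tenure.

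One could fit a richer model and optimize against it. We ask instead whether the platform can do without one. Is there a single policy that is nearly harmless and nearly optimal, over any horizon, whatever the users do?

Our starting point is a feature of the CWL model: a user reacts to whether she clicked, and not otherwise to the card she was shown. If a learning policy produces clicks that are statistically close to an oracle's, then no such population can behave very differently under the two.

### 1.1. Our Contributions

1. **Bounded relative entropy.** We give a type-blind policy whose infinite click sequence is within relative entropy $O(K)$ of the oracle's, uniformly over the CTRs (Theorem 1). It follows that the users' squared normalized losses in expected lifetime engagement sum to $O(K)$, however many independent users arrive and however they churn (Corollary 1).
2. **The price of harmlessness.** The same policy can keep its total harm, relative to never experimenting, below any $\varepsilon$. Its loss to the oracle is then $O(K+K^2/\varepsilon)$. This is optimal up to a constant factor, even among policies that know the churn model and observe types (Theorem 2).
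3. **The price of not repeating cards.** Under the no-repeat rule of CWL, the policy has loss $O(K^2)$, and this too is optimal (Theorems 1 and 2). For one new card, the case studied in CWL, the optimal loss under harm $\varepsilon$ is $\Theta(1+1/\varepsilon)$.

### 1.2. Literature Review

**Learning with churn.** Bastani et al. (2018) and Ben-Porat et al. (2022) bound regret under specific disengagement rules. Both allow user-dependent tastes, which we do not. Yang et al. (2024) obtain asymptotically sharp logarithmic regret when abandonment depends on the last two outcomes, and extend their method to a model with a continuous state. We give up sharp constants for a given model and obtain a non-asymptotic guarantee for all models together.

**Squared regret.** Qu et al. (2025) study the infinite sum of squared one-step regrets in Bayesian bandits. They note that it is finite for Thompson sampling by the analysis of Russo and Van Roy (2016). There, regret is averaged over the posterior before it is squared. Users respond to the true CTRs, so we need a bound for each fixed CTR vector. We prove one of order $K$, which implies the minimax $O(\sqrt{KT})$ regret rate (Audibert and Bubeck 2009) at every horizon $T$. We are not aware of an earlier frequentist bound of this kind. Boone (2023) shows by a different criterion that randomized policies explore more smoothly than index policies.

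**Covert and safe exploration.** The fact that rare random actions are hard to detect is the square-root law of covert communication (Bash et al. 2013). Chang and Bloch (2023) apply it to best-arm identification, hiding behind a known null action. Vurankaya et al. (2025) constrain each step's action probabilities. Here the policy must also imitate the unknown best action, forever. Wu et al. (2016) protect a baseline's cumulative reward. Lattimore (2015) finds the fixed-horizon trade-off between regret to a favored arm and regret to the others, and our Theorem 2(i) adapts that lower-bound argument.

**Randomized indices.** The first step of our policy is a horizon-free version of RandUCB (Vaswani et al. 2020), whose published worst-case bound is $O(\sqrt{KT\log(KT)})$. Paying for an underestimated arm through the inverse probability of an optimistic draw is an idea of Agrawal and Goyal (2013). Our analysis allows changing sets of available cards, as in sleeping bandits (Kleinberg et al. 2010).

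Section 2 sets up the model. Section 3 gives the policy and the two theorems, and Section 4 concludes. The longer proofs are in the appendix.

## 2. Model and Preliminaries

We keep two assumptions of CWL: a card's CTR is the same for all users, and cards affect users only through clicks. We drop the fixed budget, the two-stage horizon and the parametric form of churn. Each click is observed before the next impression.

### 2.1. Model and Notation

**Cards.** Card $0$ stands for a large pool of old cards with known CTR $p_0\in(0,1/2)$. It can always be shown. New cards $1,\dots,K$ have unknown CTRs $p_a\in[0,1/2]$, a range that covers the CTRs reported in CWL. We consider two settings. *With repeats*, every card can be shown at every visit, as when a card represents a creator or a playlist. *Without repeats*, a user may see each new card at most once.

**Users.** A visit $v=(i,j)$ is the $j$th visit of user $i$. A *population* consists of a random element $\omega$ and a measurable rule. The element $\omega$ holds types, arrival times and private coin flips, and is independent of the other sources of randomness. Given $\omega$ and the clicks so far, the rule either halts or selects the next visit $v_t$. Each user's visits occur in order, and no visit occurs twice. This allows arbitrary history-dependent churn, returns and referrals.

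The platform observes $v_t$ and the user's type. It shows a card $A_t$ and observes a click $X_t\sim\mathrm{Bern}(p_{A_t})$. We write $\mathbb P_\pi$ for the law of $(\omega,X_1,X_2,\dots)$ under policy $\pi$. This law determines all user behavior, but does not record which cards were shown.

**Metrics.** Fix $\omega$ and an array $x=(x_v)$ that assigns a click outcome to each potential visit. These determine a trajectory. A *metric* $R$ is a function of $\omega$ and the trajectory. It is *monotone* if it is nondecreasing in $x$ for every $\omega$. When clicks never drive users away, the usual metrics are monotone. Examples are total clicks, a user's lifetime, and the indicator that the user base never dies out. The CWL model is the case in which user $i$ leaves after visit $j$ if a private uniform variable is at most $q_k+\delta_k(1-x_{ij})$.

**Benchmarks.** The *status quo* $\pi^{\rm old}$ always shows card $0$. The *oracle* $\pi^*$ knows the CTRs and shows the best card available to the current user. Under either benchmark, visit $v$ has a deterministic CTR $\mu_v$.

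With repeats, the oracle maximizes the expectation of every monotone metric. Without repeats it need not, but it does maximize expected clicks in the CWL churn model over any horizon. Indeed, substituting a better card only helps. Showing CTR $p$ just before CTR $p'$, instead of just after, gains $(p-p')(q_k+\delta_k)$ clicks per user who reaches the pair.

**Definition 1 (Shortfall, Harm and Loss).** Given the CTRs and a population, the *shortfall* of $\pi$ relative to a benchmark $\pi^\circ$ is
$$
S(\pi\mid\pi^\circ):=\sup_R\Big\{-\log \mathbb E_{\pi^\circ}\big[e^{-R}\big]-\mathbb E_\pi[R]\Big\},\tag{1}
$$
where $R$ ranges over bounded monotone metrics. Taking suprema over all CTR vectors and populations, we set
$$
\mathrm{Harm}(\pi):=\sup S(\pi\mid\pi^{\rm old}),\qquad \mathrm{Loss}(\pi):=\sup S(\pi\mid\pi^*).
$$

The first term in (1) is the certainty equivalent of $R$ under the benchmark. Without the restriction to monotone metrics, (1) is the Donsker–Varadhan formula for the relative entropy $\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi^\circ})$. The shortfall is thus a one-sided relative entropy, which does not penalize doing better than the benchmark.

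We write $\theta_a:=\sqrt{p_a}$, and $\mathrm{kl}$ for the Bernoulli relative entropy. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.2. Preliminary Observations

**Observation 1: A small shortfall protects every target and every user.** Let $S=S(\pi\mid\pi^\circ)$. If the indicator of an event $E$ is a monotone metric, then
$$
\mathbb P_\pi(E)\ge \mathbb P_{\pi^\circ}(E)-\sqrt{S/2}.\tag{2}
$$
To see this, take $R=\lambda\mathbb I_E$ with $\lambda\ge0$. Hoeffding's lemma gives $S\ge\lambda(\mathbb P_{\pi^\circ}(E)-\mathbb P_\pi(E))-\lambda^2/8$, and we optimize over $\lambda$.

Next, let $R_1,R_2,\dots$ be nonnegative monotone metrics that are independent under $\pi^\circ$ and have positive finite second moments there. Then
$$
\sum_i\frac{\big((\mathbb E_{\pi^\circ}R_i-\mathbb E_\pi R_i)^+\big)^2}{\mathbb E_{\pi^\circ}R_i^2}\le 2S.\tag{3}
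$$
For this, apply (1) to truncations of a finite sum $\sum_i\lambda_iR_i$ with $\lambda_i\ge0$, and pass to the limit. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$
S\ge\sum_i\Big\{\lambda_i(\mathbb E_{\pi^\circ}R_i-\mathbb E_\pi R_i)-\tfrac12\lambda_i^2\,\mathbb E_{\pi^\circ}R_i^2\Big\}.
$$
Optimizing each $\lambda_i$ gives (3).

**Observation 2: The shortfall is bounded by a sum of squared one-step deficits.** Let $\mathbb E_t$ denote expectation given $\omega$ and everything that happened before impression $t$. Then
$$
S(\pi\mid\pi^\circ)\le 8\,\mathbb E\sum_t\Big(\mathbb E_t\big[(\sqrt{\mu_{v_t}}-\theta_{A_t})^+\big]\Big)^2.\tag{4}
$$
With repeats and $\pi^\circ=\pi^*$, the right side also bounds $\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi^*})$.

To prove this, let $m_t:=\mathbb P_\pi(X_t=1\mid\omega,X_1,\dots,X_{t-1})$. Let $\mathbb Q$ be the law obtained by replacing $m_t$ with $m_t':=\max\{m_t,\mu_{v_t}\}$ at every step. By the chain rule, $\mathrm{KL}(\mathbb P_\pi\|\mathbb Q)=\mathbb E\sum_t\mathrm{kl}(m_t,m_t')$.

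We can realize $\mathbb Q$ with independent uniform variables $u_v$ by setting $X_t=\mathbb I\{u_{v_t}\le m'_t\}$. Fill in the visits that never occur with $\mathbb I\{u_v\le\mu_v\}$. The resulting array dominates the benchmark's array $(\mathbb I\{u_v\le\mu_v\})_v$. Hence $\mathbb E_{\mathbb Q}e^{-R}\le\mathbb E_{\pi^\circ}e^{-R}$ for monotone $R$, and the Donsker–Varadhan formula gives $S\le\mathrm{KL}(\mathbb P_\pi\|\mathbb Q)$. With repeats and $\pi^\circ=\pi^*$, we have $m'_t=\mu_{v_t}$ and so $\mathbb Q=\mathbb P_{\pi^*}$.

Finally, for $0<\mu\le1/2$,
$$
\mathrm{kl}(m,\mu)\le\frac{(\mu-m)^2}{\mu(1-\mu)}\le\frac{2(\mu-m)^2}{\mu},\qquad \mu-p_a\le2\sqrt\mu\,(\sqrt\mu-\theta_a)^+.\tag{5}
$$
Since $m_t$ is a conditional expectation of $\mathbb E_t[p_{A_t}]$, Jensen's inequality now gives (4).

**Observation 3: No deterministic policy has finite relative entropy for all CTRs.** Take an endless stream of users who visit once, and let $p^*=\max_ap_a$. For a deterministic policy, $A_t$ is a function of $\omega$ and past clicks, so
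$$
\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi^*})=\mathbb E\sum_t\mathrm{kl}(p_{A_t},p^*).
$$
Suppose this is finite when all new cards have CTR $p_0/2$. Then for some $n$, card $1$ is shown at most $n$ times with positive probability. This event depends on card $1$ only through its first $n$ outcomes. It therefore keeps positive probability when $p_1$ is raised to $1/2$, and then the sum is infinite on it.

## 3. One Policy for Every Population

We first explain why randomization helps. We then define the policy, state its guarantees, and show that type-aware policies cannot improve them in the worst case.

### 3.1. Warm-up Analysis

Suppose there is one new card, with CTR $p_0-\Delta$, and it is shown at impression $t$ independently with probability $x_t$. The expected number of displays is $\sum_tx_t$. By (5), the relative entropy to the status quo is at most $(2\Delta^2/p_0)\sum_tx_t^2$. The choice $x_t=\eta/t$ thus shows the card infinitely often at a total cost below $2\eta^2$. In particular, the logarithmic exploration required by Lai and Robbins (1985) is compatible with bounded relative entropy.

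If the card is better than the old pool, the display rate must rise, and it must do so at a time that depends on the unknown gap. Heuristically, testing at rate $\eta$ takes about $p_0/(\eta\Delta^2)$ impressions. This costs about $\eta$ if the card is worse and about $1/\eta$ if it is better, whatever $\Delta$ is. Our task is to achieve this for many cards and all gaps together, without paying for each time scale.

### 3.2. The Policy and Its Guarantees

For a new card $a$, let $n_a$ be one plus the number of times it has been shown. Let $\hat\theta_a$ be the square root of its empirical CTR, or $0$ if it has not been shown.

**Definition 2 (Diluted Exploration ($\pi^\eta$)).** Fix $\eta\in(0,1]$. At each impression:

1. Draw $Z=3+\mathrm{Exp}(1)$. Propose the available card $B$ with the largest index $I_a(Z)$, where
$$
I_0(z):=\theta_0,\qquad I_a(z):=\hat\theta_a+z/\sqrt{n_a}\quad(a\ge1).
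$$
Ties go to the smallest label.
2. If $B\ne0$, let $w_B:=\sqrt{n_B}(\hat\theta_B-\theta_0)$ and show $B$ with probability
$$
y_B:=\min\{1,\ \eta\exp(w_B^+/2)\}.
$$
If $B=0$ or the proposal is rejected, show card $0$.

The policy uses no types, churn rates, prior or horizon.

**Theorem 1 ($\pi^\eta$ has bounded harm and loss).** *There is an absolute constant $C$ such that for all $K\ge1$ and $\eta\in(0,1]$:*

*(i) In both settings, $\mathrm{Harm}(\pi^\eta)\le CK\eta$.*

*(ii) With repeats, $\mathrm{KL}(\mathbb P_{\pi^\eta}\|\mathbb P_{\pi^*})\le CK/\eta$ for every CTR vector and population. In particular, $\mathrm{Loss}(\pi^\eta)\le CK/\eta$.*

*(iii) Without repeats, $\mathrm{Loss}(\pi^\eta)\le CK^2/\eta$.*

The proof is in Appendix B. Its main difficulty is the time during which all the good cards are underestimated. We charge this time to displays made at large values of $Z$. A separate estimate shows that many good cards are unlikely to stay underestimated together, which is what gives order $K$ in (ii).

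**Interpreting Theorem 1.** Combining the theorem with Observation 1 gives the following.

**Corollary 1 (Guarantees for arbitrary churn).** *Fix any population and any CTRs.*

*(a) Let $\eta=\min\{1,\varepsilon/(CK)\}$. In both settings, for every monotone metric $R$ and every target $r$,*
$$
\mathbb P_{\pi^\eta}(R\ge r)\ge\mathbb P_{\pi^{\rm old}}(R\ge r)-\sqrt{\varepsilon/2}.
$$

*(b) Let $R_i\ge0$ be a monotone measure of user $i$'s lifetime engagement. Suppose that under the oracle these are independent, with positive finite second moments. With repeats and $\eta=1$,*
$$
\sum_{i}\frac{(\mathbb E_{\pi^*}R_i-\mathbb E_{\pi^1}R_i)^2}{\mathbb E_{\pi^*}R_i^2}\le CK .
$$
*By Cauchy–Schwarz, the expected engagement lost on any finite set $I$ of users is at most $\big(CK\sum_{i\in I}\mathbb E_{\pi^*}R_i^2\big)^{1/2}$. Without repeats, the same holds with $K^2$ in place of $K$ and positive parts of the differences.*

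*(c) With repeats, every property of user behavior that holds almost surely under the oracle holds almost surely under $\pi^\eta$.*

Part (a) applies, for example, to the event that a platform driven by referrals survives forever. In part (b), $n$ identically distributed users lose a fraction $O(\sqrt{K/n})$ of their engagement. The churn model enters only through the ratio $\mathbb E R_i^2/(\mathbb E R_i)^2$. Part (c) holds because finite relative entropy implies absolute continuity.

### 3.3. Optimality of Blind Randomization

We now allow the policy to depend on the population. It may know the churn rule and the law of $\omega$, and it observes types. It does not know the new CTRs or the users' private coin flips.

**Theorem 2 (Knowing the users does not improve the rates).** *There is an absolute constant $c>0$ such that for all $K\ge1$, all $p_0\in(0,1/2)$ and every such policy $\pi$:*

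*(i) In both settings, if $\mathrm{Harm}(\pi)\le\varepsilon$ with $\varepsilon\in(0,\infty]$, then $\mathrm{Loss}(\pi)\ge c(K+K^2/\varepsilon)$.*

*(ii) Without repeats, $\mathrm{Loss}(\pi)\ge cK^2$.*

The proof is in Appendix C. Taking $\eta=\min\{1,\varepsilon/(CK)\}$ in Theorem 1, we obtain the full trade-off with repeats:
$$
\inf\{\mathrm{Loss}(\pi):\mathrm{Harm}(\pi)\le\varepsilon\}=\Theta\big(K+K^2/\varepsilon\big).
$$

Without repeats, the infimum is $\Theta(K^2)$ for every $\varepsilon\ge K$. The extra factor arises because users who have exhausted the best cards force the platform to find the next best one. This can be a fresh problem of cost $K$ at each of order $K$ tenures. For $\varepsilon<K$ our bounds without repeats are $c(K^2+K^2/\varepsilon)$ and $CK^3/\varepsilon$. They agree in their dependence on $\varepsilon$ for fixed $K$, but leave a gap of up to a factor $K$.

Theorem 2 is a worst-case statement. For a particular known population, targeting can still help, as CWL shows.

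## 4. Conclusions

When users react only through their clicks, one type-blind policy controls the cost of learning for every churn model and every horizon. Its total cost is bounded, its harm can be made arbitrarily small, and with repeats the trade-off between the two is optimal up to constants.

Three questions remain. The first is to close the gap without repeats when $\varepsilon<K$. The second is to find good constants, since ours are large and we have not tried to optimize them. The third is to determine how much survives when CTRs depend on the user, or when users react to a card beyond clicking on it.

## References

Agrawal, S., N. Goyal. 2013. Further optimal regret bounds for Thompson sampling. *AISTATS*.

Anonymous. n.d. Churning while learning: Maximizing user engagement in a recommendation system. Manuscript.

Audibert, J.-Y., S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.

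Bash, B. A., D. Goeckel, D. Towsley. 2013. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE Journal on Selected Areas in Communications* **31**(9).

Bastani, H., P. Harsha, G. Perakis, D. Singhvi. 2018. Learning personalized product recommendations with customer disengagement. SSRN 3240970.

Ben-Porat, O., L. Cohen, L. Leqi, Z. C. Lipton, Y. Mansour. 2022. Modeling attrition in recommender systems with departing bandits. *AAAI*.

Boone, V. 2023. The sliding regret in stochastic bandits: Discriminating index and randomized policies. arXiv:2311.18437.

Chang, M.-C., M. R. Bloch. 2023. Covert online decision making: From sequential hypothesis testing to stochastic bandits. arXiv:2311.12176.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* **56**.

Kleinberg, R., A. Niculescu-Mizil, Y. Sharma. 2010. Regret bounds for sleeping experts and bandits. *Machine Learning* **80**.

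Lai, T. L., H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* **6**(1).

Lattimore, T. 2015. The Pareto regret frontier for bandits. *NeurIPS*.

Qu, Y., H. Namkoong, A. Zeevi. 2025. A broader view of Thompson sampling. arXiv:2510.07208.

Russo, D., B. Van Roy. 2016. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* **17**.

Vaswani, S., A. Mehrabian, A. Durand, B. Kveton. 2020. Old dog learns new tricks: Randomized UCB for bandit problems. *AISTATS*.

Vurankaya, I. A., M. O. Karabag, W. A. Suttle, J. Milzman, D. Fridovich-Keil, U. Topcu. 2025. Deceptive exploration in multi-armed bandits. arXiv:2510.08794.

Wu, Y., R. Shariff, T. Lattimore, C. Szepesvári. 2016. Conservative bandits. *ICML*.

Yang, Z., X. Liu, L. Ying. 2024. Exploration, exploitation, and engagement in multi-armed bandits with abandonment. *Journal of Machine Learning Research* **25**(9).

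## Appendix A: Estimates for Individual Cards

Give each new card an independent infinite *tape* of i.i.d. click outcomes, and let its $n$th display reveal the $n$th entry. Let $\hat\theta_a(n)$ be the value of $\hat\theta_a$ when $n_a=n$. It depends on the first $n-1$ entries. For $x>0$, define
$$
L_a^\pm(n,x):=\exp\Big\{\tfrac{\sqrt n}{2}\big(\pm(\hat\theta_a(n)-\theta_a)-x\big)\Big\}.
$$

**Lemma 1.** *For $n\ge1$, $x>0$ and either sign,*
$$
\mathbb P\big(\pm(\hat\theta_a(k)-\theta_a)\ge x\text{ for some }k\ge n\big)\le e^{1-nx^2}.\tag{EC.1}
$$
*Consequently,*
$$
\sum_{n\ge1}\mathbb E L_a^\pm(n,x)\le\frac{32}{x^2},\qquad\sum_{n\ge1}\frac{\mathbb E L_a^\pm(n,x)}{\sqrt n}\le\frac{16}{x}.\tag{EC.2}
$$

*Proof.* The event is empty unless $\theta_a\pm x\in[0,1]$, so assume this. Then $x\le1$, and the case $n=1$ is trivial.

For $n\ge2$, put $q=(\theta_a\pm x)^2$. Empirical means form a reverse martingale, so Doob's inequality gives the maximal form of Chernoff's bound: the probability is at most $e^{-(n-1)\mathrm{kl}(q,p_a)}$. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(q,p_a)\ge(\sqrt q-\sqrt{p_a})^2=x^2$. This proves (EC.1).

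Now let $\xi=\pm\sqrt n(\hat\theta_a(n)-\theta_a)$. For $u\ge1$ we have $\mathbb P(\xi\ge u)\le e^{1-u^2}\le e^{1-u}$. Hence
$$
\mathbb E e^{\xi/2}\le e^{1/2}+\tfrac12\int_1^\infty e^{1-u/2}\,du=2\sqrt e<4,
$$
and so $\mathbb EL_a^\pm(n,x)\le4e^{-x\sqrt n/2}$. Comparing the sums with integrals gives (EC.2). $\square$

A *scale* is a number $d\in\{1/2,1/4,\dots\}$. For a scale $d$, define
$$
\zeta_a(n):=\sqrt n\,\big(\theta_a-d-\hat\theta_a(n)\big),\qquad Y_a(d):=\sup\big\{ne^{8\zeta_a(n)}:\zeta_a(n)\ge3\big\},
$$
with $\sup\emptyset=0$. The variable $Y_a(d)$ measures how late and how badly card $a$ is underestimated by $d$.

**Lemma 2.** *For every scale $d$ and every fixed set $G$ of $m\ge1$ new cards,*
$$
\mathbb E\min_{a\in G}Y_a(d)\le\frac{C}{d^2m^2}.
$$

*Proof.* Write $d^{-2}=2^J$. Fix a card, and for $j\ge0$ let $\xi_j:=\max\{\zeta_a(n):2^j\le n<2^{j+1}\}$. For $u\ge0$, apply (EC.1) with $n=2^j$ and $x=d+u2^{-(j+1)/2}$ to get
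$$
\mathbb P(\xi_j\ge u)\le\exp\big(1-2^{j-J}-u^2/2\big).\tag{EC.3}
$$
It follows that
$$
\mathbb EY_a(d)\le\sum_j2^{j+1}\,\mathbb E\big[e^{8\xi_j};\,\xi_j\ge3\big]\le C\sum_j2^je^{-2^{j-J}}\le C2^J.\tag{EC.4}
$$

We next show that $Y_a(d)$ has a reasonable chance of being much smaller. For an integer $i\ge0$, put
$$
s_i:=e^{24}2^{J-i},\qquad u_j:=3+\tfrac{\log2}{8}(J-i-1-j)^+.
$$
Suppose $\xi_j<u_j$ for all $j$. Then blocks with $j\ge J-i-1$ contribute nothing to $Y_a(d)$. Every other block contributes at most $2^{j+1}e^{8u_j}=s_i$. Hence $Y_a(d)\le s_i$.

Let $f_j$ be the right side of (EC.3) at $u=u_j$. Each $f_j$ is at most $e^{-7/2}<1/32$. The terms with $j<J-i$ sum to at most an absolute constant, and so do the terms with $j\ge J$. At most $i$ terms remain, so $\sum_jf_j\le C+i/32$.

Each event $\{\xi_j<u_j\}$ is increasing in the entries of the tape. Increasing events of independent variables are positively correlated (Harris 1960). Therefore
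$$
\mathbb P(Y_a(d)\le s_i)\ge\prod_j(1-f_j)\ge e^{-2\sum_jf_j}\ge ce^{-i/16}.\tag{EC.5}
$$

Let $Y:=\min_{a\in G}Y_a(d)$. The tapes are independent and $e^{-x}\le x^{-2}$, so
$$
\mathbb P(Y>s_i)\le\exp(-cme^{-i/16})\le Ce^{i/8}/m^2.
$$
Thus $\mathbb E\min\{Y,s_0\}\le\sum_{i\ge1}s_i\,\mathbb P(Y>s_i)\le C2^J/m^2$.

For the remainder, apply (EC.4) to one card and (EC.5) with $i=0$ to the other $m-1$. This gives $\mathbb E(Y-s_0)^+\le C2^Je^{-c(m-1)}\le C2^J/m^2$. $\square$

## Appendix B: Proof of Theorem 1

We prove a statement about arbitrary sets of available cards.

**Proposition 1 (Square-summable regret).** *Let the set of cards available at impression $t$ be any function of $\omega$ and the past that contains card $0$. Let $\theta_t^*$ be the largest $\theta_a$ in this set. Under $\pi^\eta$,*
$$
\mathbb E\sum_t\big(\mathbb E_t[(\theta_0-\theta_{A_t})^+]\big)^2\le288K\eta,\qquad\mathbb E\sum_t\big(\mathbb E_t[\theta_t^*-\theta_{A_t}]\big)^2\le\frac{CK^2}{\eta}.
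$$
*If all cards are always available, the second bound improves to $CK/\eta$.*

Theorem 1 follows from this and Observation 2. With repeats, the oracle has $\sqrt{\mu_{v_t}}=\theta_t^*$. Without repeats, a user on her $j$th visit has seen at most $j-1$ new cards. Her best available card is then at least as good as the oracle's $j$th card, so $\sqrt{\mu_{v_t}}\le\theta_t^*$.

*Proof of Proposition 1.* We drop the index $t$ from the policy's variables. Let $B(z)$ be the proposal when $Z=z$, and let $U(z):=I_{B(z)}(z)$ be the largest available index. The function $U$ is nondecreasing. Let $\gamma_a:=\theta_t^*-\theta_a$ be the gap of an available card. Let $D_t$ be the indicator that the proposal is a new card and is shown.

We use two facts repeatedly. First, $\mathbb Ee^{Z/2}=2e^{3/2}<9$, so Cauchy–Schwarz gives
$$
(\mathbb E_tf)^2\le9\,\mathbb E_t[e^{-Z/2}f^2].\tag{EC.6}
$$
Second, each pair $(a,n)$ occurs as $(B,n_B)$ at no more than one impression with $D_t=1$. A sum over such impressions is therefore at most the corresponding sum over pairs.

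**Step 1: Cards worse than the old pool.** Let $g_a:=(\theta_0-\theta_a)^+$. By (EC.6),
$$
(\mathbb E_t[g_{A_t}])^2=(\mathbb E_t[g_By_B])^2\le9\,\mathbb E_t\big[g_B^2\,e^{-Z/2}y_B\,D_t\big].
$$
A proposed new card has $I_B(Z)\ge\theta_0$, so $Z\ge\max\{0,-w_B\}$. When $g_B>0$, this gives
$$
e^{-Z/2}y_B\le\eta e^{w_B/2}=\eta L_B^+(n_B,g_B).
$$
Summing over $t$ and using (EC.2) yields the bound $9\cdot32\,K\eta$.

For the other bounds, call a level $z\ge3$ *optimistic* if $U(z)\ge\theta_t^*-\gamma_{B(z)}/2$, and *pessimistic* otherwise. Let $h_a:=(\theta_a-\theta_0)^+$. Then
$$
\theta_t^*-\theta_{A_t}\le h_B(1-D_t)+\gamma_B\,\mathbb I\{Z\text{ optimistic}\}+\gamma_B\,\mathbb I\{Z\text{ pessimistic}\}.\tag{EC.7}
$$
At the cost of a factor $3$, we bound the sum of squared conditional means of each term separately.

**Step 2: Rejected proposals.** By Jensen's inequality,
$$
(\mathbb E_t[h_B(1-D_t)])^2\le\mathbb E_t\big[h_B^2\,\mathbb I\{y_B<1\}\big]=\mathbb E_t\big[h_B^2\,\mathbb I\{y_B<1\}\,y_B^{-1}D_t\big].
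$$
If $y_B<1$ and $h_B>0$, then $y_B^{-1}\le\eta^{-1}e^{-w_B/2}=\eta^{-1}L_B^-(n_B,h_B)$. By (EC.2), the expected total is at most $32K/\eta$.

**Step 3: Optimistic levels.** Suppose $Z$ is optimistic and $\gamma_B>0$. Then $I_B(Z)\ge\theta_B+\gamma_B/2$. This forces $B\ne0$ and $e^{-Z/2}\le L_B^+(n_B,\gamma_B/2)$. By (EC.6) and $y_B\ge\eta$, the squared conditional mean of the second term of (EC.7) is at most
$$
\frac9\eta\,\mathbb E_t\big[\gamma_B^2\,L_B^+(n_B,\gamma_B/2)\,D_t;\ \gamma_B>0\big].
$$
By (EC.2), each combination of a new card and a positive value of its gap contributes at most $C/\eta$ to the expected total. There are at most $K^2$ combinations, and at most $K$ if all cards are always available.

**Step 4: Charging pessimistic levels to displays.** Consider an impression at which some pessimistic level proposes a card with positive gap. Let $\Gamma$ be the largest such gap, and let $d$ be the scale with $8d\le\Gamma<16d$. Both are determined before $Z$ is drawn. The third term of (EC.7) is at most $16d$, so it suffices to bound the expected sum of $d^2$ over these impressions.

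The pessimistic level that defines $\Gamma$ has $U(z)<\theta_t^*-\Gamma/2$. Since $U$ is nondecreasing,
$$
U(3)<\theta_t^*-4d.\tag{EC.8}
$$
Let $G$ be the set of available cards with gap at most $d$. By (EC.8), $0\notin G$. Each $a\in G$ satisfies
$$
I_a(\zeta_a(n_a))=\theta_a-d\ge\theta_t^*-2d,
$$
so (EC.8) also gives $\zeta_a(n_a)>3$. Choose $r\in G$ to minimize $n_ae^{8\zeta_a(n_a)}$, and write $\zeta:=\zeta_r(n_r)$.

Take any $z\in[2\zeta,2\zeta+1]$ and let $b=B(z)$. Because $z-\zeta\ge z/2$,
$$
U(z)\ge I_r(z)\ge\theta_t^*-2d+\frac{z}{2\sqrt{n_r}}.
$$
On the other hand, $I_b(0)\le U(3)<\theta_t^*-4d$. So $b$ is a new card, and
$$
\frac z{\sqrt{n_b}}=U(z)-I_b(0)\ge2d+\frac z{2\sqrt{n_r}}.
$$
This has two consequences. First, $n_b\le4n_r$, and so by the choice of $r$,
$$
n_be^{8\zeta}\le4\min_{a\in G}Y_a(d).\tag{EC.9}
$$
Second, $I_b(2z)=U(z)+z/\sqrt{n_b}\ge\theta_t^*$, and so
$$
\sqrt{n_b}\,(\hat\theta_b-\theta_t^*)+4\zeta+2\ge0.\tag{EC.10}
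$$

If $Z\in[2\zeta,2\zeta+1]$ and the proposal $b$ is shown, we assign this display a *charge* of $d^2e^{2\zeta}$. That event has conditional probability at least $\eta e^{3-2\zeta}(1-e^{-1})\ge\eta e^{-2\zeta}$. The expected sum of $d^2$ is therefore at most $1/\eta$ times the expected total charge.

We record one pathwise bound. Fix $b$, $d$ and $Y\ge0$, and consider the charged displays of $b$ at scale $d$ that satisfy $n_be^{8\zeta}\le4Y$. They have distinct counts $n_b\le4Y$, and each has $e^{2\zeta}\le(4Y/n_b)^{1/2}$. Their total charge is at most
$$
d^2\sum_{n\le4Y}(4Y/n)^{1/2}\le8d^2Y.\tag{EC.11}
$$

**Step 5: Total charge when all cards are always available.** The gaps are now fixed. Let $d_1<d_2<\cdots$ be the scales $d$ for which some card has its gap in $[8d,16d)$. No other scale occurs.

At scale $d_i$ the set $G$ is deterministic. It contains a best card. It also contains a distinct card with positive gap for each of $d_1,\dots,d_{i-4}$, because $16d_{i-4}\le d_i$. Hence $|G|\ge\max\{1,i-3\}$. If $0\in G$, the scale never occurs. Otherwise, we apply (EC.9), (EC.11) and Lemma 2 to each of the $K$ choices of $b$. The expected total charge is at most
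$$
\sum_i\frac{CK}{\max\{1,i-3\}^2}\le CK.
$$

**Step 6: Total charge in general.** We split the charged displays according to whether $b\in G$.

Suppose $b\in G$. Then (EC.9) gives $n_be^{8\zeta}\le4Y_b(d)$. By (EC.11) and Lemma 2 with $m=1$, each pair $(b,d)$ receives expected charge at most $C$. The card $b'$ that defines $\Gamma$ satisfies $\theta_b-\theta_{b'}\in[7d,16d)$, and for each $(b,b')$ at most two scales satisfy this. So $(b,d)$ lies in a deterministic set of at most $2K^2$ pairs.

Suppose $b\notin G$. Let $a$ be the best available card with the smallest label, and put $\gamma=\theta_a-\theta_b>d$. Inequality (EC.10) says that $1\le e^{2\zeta+1}L_b^+(n_b,\gamma)$. Together with (EC.9), this bounds the charge by
$$
d^2e^{4\zeta+1}L_b^+(n_b,\gamma)\le2e\,d^2\sqrt{Y_a(d)}\;\frac{L_b^+(n_b,\gamma)}{\sqrt{n_b}}.
$$
Fix $(a,b,d)$ and sum the right side over all values of $n_b$. The tapes of $a$ and $b$ are independent, and $\mathbb E\sqrt{Y_a(d)}\le C/d$ by Lemma 2. By (EC.2), the expected sum is at most $Cd/\gamma$. Summing over the scales $d<\gamma$ gives at most $C$ for each pair $(a,b)$.

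Both cases contribute at most $CK^2$, which completes the proof. $\square$

## Appendix C: Proof of Theorem 2

Write $p=p_0$. For a set of visits, its *deficit* is the benchmark's expected number of clicks on it minus the policy's. Consider disjoint sets of visits whose click indicators are all independent under the benchmark. Applying (3) to these indicators, and Cauchy–Schwarz within each set, gives
$$
\sum_{\text{sets}}\frac{(\text{deficit}^+)^2}{\text{benchmark's expected clicks}}\le2S.\tag{EC.12}
$$

We also use the standard consequence of the chain rule for a fixed policy and two CTR vectors $(p_a)$ and $(p_a')$. The relative entropy between the laws of the full history is $\sum_a\mathbb E[N_a]\,\mathrm{kl}(p_a,p'_a)$, where $N_a$ counts the displays of $a$ and the expectation is under the first vector.

*Proof of part (i).* Suppose $s\in(0,\infty)$ bounds $S(\pi\mid\pi^*)$ for every population whenever all new cards are worse than $p$. We show that
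$$
\mathrm{Loss}(\pi)\ge2^{-19}K^2/s.\tag{EC.13}
$$
For such CTRs the oracle is the status quo, so we may take $s=\varepsilon$ if $\varepsilon$ is finite. Unless $\mathrm{Loss}(\pi)>K$, we may also take $s=K$. Part (i) follows from these two choices.

Choose $0<\Delta\le\min\{p,1/2-p\}$ so that $T:=K^2p/(2^{13}s\Delta^2)$ is an integer. Let $T$ users visit once each, and give all new cards CTR $p-\Delta$. By (EC.12), the deficit satisfies
$$
\Delta\sum_{a\ge1}\mathbb EN_a\le\sqrt{2sTp}=\frac{Kp}{64\Delta}.
$$

If $\sum_{a\ge1}\mathbb EN_a>T/2$, this deficit exceeds $T\Delta/2$. Otherwise, some new card $a$ has $\mathbb EN_a\le\min\{T/2,\ p/(64\Delta^2)\}$. Raise its CTR to $p+\Delta$. By (5), the relative entropy between the two histories is at most
$$
\frac p{64\Delta^2}\cdot\frac{8\Delta^2}p=\frac18.
$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Under the new CTRs we thus have $\mathbb EN_a\le3T/4$, and the deficit is at least $T\Delta/4$.

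In either case the oracle's expected clicks are at most $2pT$. So (EC.12) gives $\mathrm{Loss}(\pi)\ge T\Delta^2/(64p)$, which is (EC.13). $\square$

*Proof of part (ii).* By part (i) we may assume $K\ge2$. We may also assume $\mathrm{Loss}(\pi)\le K^2$.

**Step 1: The population.** Let $m=\lfloor K/2\rfloor$ and $\beta=(20000K)^{-2}$. We choose positive numbers $\Delta_1\le\min\{p,1/2-p\}$ and $\Delta_{i+1}\le\Delta_i/2$ in turn, and set
$$
T_i:=\frac{Kp}{100\Delta_i^2}.
$$
Each $\Delta_i$ is taken sufficiently small given the earlier ones, and such that $T_i/\beta$ is an integer. Below, $o(\cdot)$ refers to $\Delta_i\to0$ with the earlier choices fixed. These estimates are uniform in the policy and in the later choices.

Cohorts $1,\dots,m$ arrive in order, and their users are served one at a time. Cohort $i$ has $T_i/\beta$ users. Each makes $i-1$ *early* visits. She then makes one *final* visit with probability $\beta$, decided by a private coin.

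For a sequence $\sigma$ of at most $m$ distinct new cards, let $P_\sigma$ be the instance in which $\sigma_j$ has CTR $p+\Delta_j$ and all other cards have CTR $p$. If $\sigma$ has length $m$, the oracle shows $\sigma_j$ on each user's $j$th visit.

**Step 2: Early visits are of little help.** Fix $i$ and a sequence $\sigma$ of length at least $i-1$. Call $\sigma_1,\dots,\sigma_{i-1}$ the *top* cards. For a user in cohort $i$, let $\ell$ be the total CTR of the top cards minus the total CTR shown on her early visits.

No card is repeated, and every other card has CTR at most $p+\Delta_i$. Hence $\ell\ge\frac12\sum\Delta_j$, where the sum is over the top cards $\sigma_j$ that she was not shown early. The oracle's expected clicks on the cohort's early visits are at most $KpT_i/\beta$. By (EC.12),
$$
\mathbb E\sum_{\text{cohort }i}\ell\le\sqrt{2K^2\cdot KpT_i/\beta}\le\frac{K^2p}{\sqrt\beta\,\Delta_i}.\tag{EC.14}
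$$

This has two consequences. First, each early display of a non-top card corresponds to an omitted top card, and so adds at least $\Delta_{i-1}/2$ to the lower bound on $\ell$. The expected number of such displays is therefore $o(T_i)$. The earlier cohorts also have only $o(T_i)$ visits. Through the end of cohort $i$, non-top cards are thus shown at most $(1+o(1))T_i$ times in expectation.

Second, let $W$ be the sum of $\Delta_j$ over all displays of top cards $\sigma_j$ on final visits of cohort $i$. A top card can be shown on a final visit only if it was omitted early, so each user contributes at most $2\ell$. Her final visit occurs with probability $\beta$, independently of $\ell$. By (EC.14),
$$
\mathbb EW\le\frac{2\sqrt\beta\,K^2p}{\Delta_i}=\frac{T_i\Delta_i}{100}.\tag{EC.15}
$$

**Step 3: The next card is not found in time.** Draw $\sigma$ uniformly among sequences of length $m$, and condition on $\tau=(\sigma_1,\dots,\sigma_{i-1})$. Each of $\sigma_i,\dots,\sigma_m$ is uniform over the $K-i+1\ge\max\{2,K/2\}$ remaining new cards.

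Compare the histories under $P_\tau$ and $P_\sigma$ through the end of cohort $i$. By Step 2 applied to $P_\tau$, and by (5), their relative entropy averaged over $\sigma$ is at most
$$
\frac2K(1+o(1))\,T_i\sum_{j\ge i}\frac{2\Delta_j^2}p\le(1+o(1))\frac{16}{300}<\frac18.
$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $F$ be the number of final visits in cohort $i$. Let $\phi$ be the fraction of them on which $\sigma_i$ is shown, with $\phi=0$ if $F=0$. Averaged over $\sigma$, the mean of $\phi$ is at most $1/2$ under $P_\tau$, and hence at most $3/4$ under $P_\sigma$. Since $\mathbb E|F-T_i|\le\sqrt{T_i}$, the averaged mean of $F(1-\phi)$ under $P_\sigma$ is at least $(1/4-o(1))T_i$.

On a final visit, a non-top card other than $\sigma_i$ loses at least $\Delta_i/2$ against the oracle. A top card $\sigma_j$ loses $\Delta_i-\Delta_j\ge\Delta_i/2-\Delta_j$. The deficit on the cohort's final visits is thus at least $\mathbb E[\frac12\Delta_iF(1-\phi)-W]$. By (EC.15), its average over $\sigma$ is at least
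$$
\Big(\frac18-\frac1{100}-o(1)\Big)T_i\Delta_i\ge\frac{T_i\Delta_i}{10}.
$$

**Step 4: Summing over cohorts.** Apply (EC.12) under $P_\sigma$ to the $m$ sets of final visits. The oracle's expected clicks on the $i$th set are at most $2pT_i$. Averaging over $\sigma$ and using Jensen's inequality,
$$
2\,\mathrm{Loss}(\pi)\ge\sum_{i=1}^m\frac{(T_i\Delta_i/10)^2}{2pT_i}=\frac{mK}{20000}.
$$
Since $m\ge K/3$, the claim follows. $\square$
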